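# Joint Controllability of Multi-Agent Networks: Polynomially Many Links per Agent Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many incoming links an agent in a directed leader-follower network may have to keep in order to preserve the tolerance of the network to simultaneous failures. A link is called $(a,b)$-essential if, without it, some follower loses the ability to stay reachable from the leaders after any $a$ links and $b$ other followers fail. Known results on fault-tolerant reachability limit the number of essential links entering one agent to $2^{a+b}$. It is shown here that the largest possible number is at least $(a+1)(b+1)$ and at most $6\,[(a+1)(b+1)]^{2.73}$. The lower bound is exact when $\min\{a,b\}\leqslant 1$, and exact up to a polylogarithmic factor when one of the two parameters is fixed. Consequently, every joint $(r,s)$-controllable digraph has a joint $(r,s)$-controllable spanning subgraph whose in-degrees are polynomial in $r$ and $s$. For $r\geqslant2$ and $s\geqslant1$, an in-degree of $\lfloor r/2\rfloor(s+1)$ can be unavoidable.

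## 1 Introduction

In a leader-follower network, external inputs reach most agents only through the communication links. Whether the followers can be steered by the leaders therefore depends on the information flow topology [1]. If the interaction weights can be chosen freely and every follower uses its own state, then the network is controllable exactly when every follower is reachable from a leader [2,3]. Rahimian and Aghdam [3] use this criterion to define joint $(r,s)$-controllability, in which link failures and agent failures have separate budgets. They also give lower bounds on the number of links, which are linear in $r+s$, for certain classes of jointly controllable digraphs. The present work concerns the opposite question: *how many links can be indispensable at the same time?*

For one type of failure, the answer follows from a theorem of Lovász [4]. Every digraph with a single root has a spanning subgraph that preserves the number of edge-disjoint paths from the root to each vertex, and in which the in-degree of each vertex equals that number. The same holds for internally disjoint paths. Thus $k+1$ incoming links per agent suffice against $k$ failures of one type. Undirected graphs also have connectivity certificates with $O(k)$ edges per vertex [5].

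With two budgets, disjoint paths no longer describe the tolerance of a network. Mixed cuts go back to Beineke and Harary [6], whose conjecture on the paths implied by such cuts has recently been proved by Liu and Zhang [7]. Those paths need not certify the tolerance, however. Egawa, Kaneko and Matsumoto [8] obtain a characterization when the two budgets are merged into one weighted sum. With separate budgets, deciding whether a cut exists is NP-hard [9]. Kratsch et al. [10] show that directed cut problems with several budgets are fixed-parameter tractable, and they bound the number of important cuts by $2^{O(k^2\log k)}$, where $k$ is the total budget.

The closest earlier result is that of Baswana, Choudhary and Roditty [11]. They construct a subgraph with in-degrees at most $2^k$ that preserves the set of reachable vertices after every individual set of at most $k$ failures, and they show that this order of growth is necessary. Bansal et al. [12] obtain the tight bound $\lambda2^k$ for preserving flows of value up to $\lambda$ under $k$ link failures. For the question above, with $a$ link failures and $b$ agent failures, [11] gives the bound $2^{a+b}$. No subexponential bound appears to have been known when both budgets grow.

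It is proved here that the true growth is polynomial. Let $h(a,b)$ be the largest number of links entering one agent such that the removal of any one of them makes some follower newly vulnerable to $a$ link failures and $b$ agent failures. With $p=a+1$ and $q=b+1$, the main result is
$$pq\;\leqslant\; h(a,b)\;<\;6\,(pq)^{2.73}.$$
Hence, preserving how many failures of each type the followers tolerate is exponentially cheaper than preserving their response to each failure set. On the other hand, the effects of the two budgets multiply rather than add. The lower bound is shown to be exact for $\min\{a,b\}\leqslant1$, and to have the correct exponent when the logarithm of one of $p,q$ is negligible compared with that of the other. The exact value for general $a$ and $b$ is not determined.

Section 2 introduces the notation and the notion of an essential link. The bounds on $h(a,b)$ are proved in Section 3. They are applied to joint controllability in Section 4, and Section 5 lists the questions that remain.

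## 2 Preliminaries and Notation

The set of non-negative integers is denoted by $\mathbb W$, other sets are denoted by script capitals, and $e$ is the base of the natural logarithm. All digraphs are finite. An edge *leaves* a vertex set if its tail is in the set and its head is not.

### 2.1 Information Flow Digraphs and Joint Controllability

An information flow digraph $\mathscr G=(\mathscr V,\mathscr E)$ has a nonempty root-set $\mathscr R$ of leaders, which no link enters. The other vertices are followers. There are no parallel links, and self-loops are omitted. The digraph is structurally controllable if and only if every follower is reachable from $\mathscr R$ [3, Theorem 1].

An *$(a,b)$-failure* is a set $\mathscr F$ consisting of at most $a$ links and at most $b$ followers. The digraph that remains after its removal is written $\mathscr G-\mathscr F$.

**Definition 1** [3] *A digraph is* joint $(r,s)$-controllable *if it is controllable after every $(r,s)$-failure with fewer than $r+s$ elements.*

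The corresponding property of a single follower is the following.

**Definition 2** *A follower $\nu$ is* $(a,b)$-reachable *in $\mathscr G$ if it is reachable from $\mathscr R$ in $\mathscr G-\mathscr F$ for every $(a,b)$-failure $\mathscr F$ with $\nu\notin\mathscr F$.*

**Remark 1** *A digraph is joint $(r,s)$-controllable if and only if every follower is $(a,b)$-reachable for each $(a,b)\in\{(r-1,s),(r,s-1)\}\cap\mathbb W^2$. In [3], the loss of all followers also counts as a loss of controllability. That convention only adds a condition on the number of followers, and it affects none of the results below.*

### 2.2 Essential Links

**Definition 3** *A link $\epsilon$ is* $(a,b)$-essential *if some follower is $(a,b)$-reachable in $\mathscr G$ but not in $\mathscr G-\epsilon$. The supremum, over all information flow digraphs, of the number of $(a,b)$-essential links with a common head is denoted by $h(a,b)$.*

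The follower in Definition 3 need not be the head of $\epsilon$, and different links may serve different followers. From now on, $a,b\in\mathbb W$, $p=a+1$ and $q=b+1$.

## 3 Number of Essential Links at an Individual Agent

The lower bound comes from a layered digraph.

**Proposition 1** *For every $m\geqslant1$, there is a digraph with $m+pq+p+q$ agents, $m$ of which are each the head of $pq$ links that are $(a,b)$-essential. In particular, $h(a,b)\geqslant pq$.*

**Proof.** Take $p$ leaders and $q$ followers $\omega_1,\dots,\omega_q$, called relays, with a link from every leader to every relay. Let $\omega_i$ send links to its own set $\mathscr U_i$ of $p$ further followers. Finally, add $m$ targets, each of which receives a link from all $pq$ members of the sets $\mathscr U_i$.

Consider an $(a,b)$-failure that spares a target $t$ and exactly $\sigma$ relays. Then $\sigma\geqslant1$, each surviving relay is reachable, and at most $\sigma-1$ followers other than relays fail. The surviving relays have $\sigma p$ paths of length two to $t$, no two of which share a link or a middle vertex. At most $p+\sigma-2<\sigma p$ of these paths are destroyed, so $t$ is $(a,b)$-reachable.

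Now let $\tau\in\mathscr U_i$. Once the link $(\tau,t)$ is deleted, $t$ is cut off by the failure of the $b$ relays other than $\omega_i$ and the $a$ remaining links from $\mathscr U_i$ to $t$. ■

### 3.1 Reduction to a Family of Cuts

All upper bounds are proved for the following object, in which the two types of failure play symmetric roles.

**Definition 4** *Let every edge of a digraph have color $1$ or $2$. A vertex set is* light *if fewer than $p$ edges of color $1$ and fewer than $q$ edges of color $2$ leave it. A nonempty finite family $(\mathscr A_j)_{j\in\mathscr J}$ of light sets is a* $(p,q)$-family *if the set*
$$\mathscr A_i\cap\bigcup_{j\in\mathscr S}\mathscr A_j \tag{1}$$
*is not light for any $i\in\mathscr J$ and any nonempty $\mathscr S\subseteq\mathscr J\setminus\{i\}$.*

**Lemma 1** *If $d\geqslant1$ links with a common head are $(a,b)$-essential, then there is a $(p,q)$-family with $d$ members.*

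**Proof.** Form a digraph $\hat{\mathscr G}$ by the usual vertex splitting. Each follower $\nu$ is replaced by two vertices $\nu^-,\nu^+$ and an edge $(\nu^-,\nu^+)$ of color 2. Each link $(\tau,\nu)$ becomes an edge $(\tau^+,\nu^-)$ of color 1, where $\tau^+=\tau$ for a leader.

A follower $\nu$ fails to be $(a,b)$-reachable if and only if some light set of $\hat{\mathscr G}$ contains $\mathscr R$ and avoids $\nu^-$. Indeed, given a failure that cuts off $\nu$, delete the corresponding edges and take the set of vertices still reachable from $\mathscr R$. Conversely, the edges leaving such a light set correspond to an $(a,b)$-failure that cuts off $\nu$. This failure does not contain $\nu$, because $\nu^-$ is outside the set.

Let $\epsilon_1,\dots,\epsilon_d$ be the given links, and let $t$ be their head. For each $j$, choose a follower $\nu_j$ that is $(a,b)$-reachable in $\mathscr G$ but not in $\mathscr G-\epsilon_j$. There is then a set $\mathscr X_j\supseteq\mathscr R$ with $\nu_j^-\notin\mathscr X_j$ that is light in $\hat{\mathscr G}-\epsilon_j$. It is not light in $\hat{\mathscr G}$. Hence $\epsilon_j$ leaves $\mathscr X_j$, and $t^-\notin\mathscr X_j$.

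Obtain a digraph $\mathscr D$ from $\hat{\mathscr G}$ by redirecting each $\epsilon_j$ to a new head $t_j$, and put $\mathscr A_j=\mathscr X_j\cup\{t_j\}$. The edges leaving $\mathscr A_j$ in $\mathscr D$ are those leaving $\mathscr X_j$ in $\hat{\mathscr G}-\epsilon_j$, so $\mathscr A_j$ is light.

A set of the form (1) contains $\mathscr R$ and is contained in $\mathscr X_i$. It avoids $t^-,t_1,\dots,t_d$, so the same edges leave it in $\mathscr D$ and in $\hat{\mathscr G}$. It also avoids $\nu_i^-$, and therefore it is not light. ■

### 3.2 Ledgers and Elimination

Fix a $(p,q)$-family. With a single color, its size could be bounded by the standard uncrossing argument, that is, by adding up the submodular inequalities for the sets (1). With two colors, different sets (1) may violate different budgets, and the inequalities cannot simply be added. The next definition keeps track of the individual edges instead.

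For an edge $\epsilon$, let $\mathscr T_\epsilon$ be the set of indices $j$ for which $\mathscr A_j$ contains the tail of $\epsilon$. Define $\mathscr H_\epsilon$ in the same way for the head. Thus $\epsilon$ leaves $\mathscr A_j$ exactly when $j\in\mathscr T_\epsilon\setminus\mathscr H_\epsilon$.

**Definition 5** *A* ledger *consists of a nonempty set $\mathscr S\subseteq\mathscr J$ and an assignment of some edges to indices in $\mathscr S$, each edge going to at most one index. An edge $\epsilon$ assigned to $j$ must satisfy*
$$j\in\mathscr T_\epsilon,\qquad \mathscr H_\epsilon\cap\mathscr S=\varnothing .$$
*The* credit *$u_j$ is one plus the number of edges of color $1$ assigned to $j$. The credit $v_j$ is defined likewise for color $2$.*

Every edge assigned to $j$ leaves the light set $\mathscr A_j$, so
$$1\leqslant u_j\leqslant p,\qquad 1\leqslant v_j\leqslant q. \tag{2}$$
The *initial ledger* has $\mathscr S=\mathscr J$ and no assigned edges. For real $\lambda,\mu\geqslant1$, a *$(\lambda,\mu)$-ledger* is one in which $u_j\geqslant\lambda$ and $v_j\geqslant\mu$ for all $j\in\mathscr S$.

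In a given ledger, an index $i\in\mathscr S$ *releases* an edge $\epsilon$ if both of the following conditions hold:

- $\mathscr T_\epsilon$ meets $\mathscr S\setminus\{i\}$;
- either $\mathscr H_\epsilon\cap\mathscr S=\{i\}$, or $\epsilon$ is assigned to $i$.

No edge is released by two indices. An edge released by $i$ is assigned to no other index, and it leaves $\mathscr A_j$ for every $j\in\mathscr T_\epsilon\cap(\mathscr S\setminus\{i\})$.

**Remark 2** *A ledger can be restricted to any nonempty $\mathscr S'\subseteq\mathscr S$ by keeping the edges assigned to the members of $\mathscr S'$. In addition, any edge $\epsilon$ released by an index of $\mathscr S\setminus\mathscr S'$ can then be assigned to a member of $\mathscr T_\epsilon\cap\mathscr S'$, if there is one. The result is again a ledger, because such an edge satisfies $\mathscr H_\epsilon\cap\mathscr S'=\varnothing$.*

The following lemma shows that an index can always pass on one of its two credits in full.

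**Lemma 2** *In a ledger with $|\mathscr S|\geqslant2$, every $i\in\mathscr S$ releases at least $u_i$ edges of color $1$ or at least $v_i$ edges of color $2$.*

**Proof.** Put $\mathscr S'=\mathscr S\setminus\{i\}$ and $\mathscr B=\mathscr A_i\cap\bigcup_{j\in\mathscr S'}\mathscr A_j$. This set is not light. By symmetry, suppose that at least $p$ edges of color 1 leave it, and consider only edges of that color.

An edge $\epsilon$ leaving $\mathscr B$ satisfies $i\in\mathscr T_\epsilon$ and $\mathscr T_\epsilon\cap\mathscr S'\neq\varnothing$. Moreover, either it leaves $\mathscr A_i$, or $\mathscr H_\epsilon\cap\mathscr S=\{i\}$.

Let $\ell$ be the number of edges assigned to $i$ for which $\mathscr T_\epsilon\cap\mathscr S'=\varnothing$. These edges leave $\mathscr A_i$ but not $\mathscr B$. Hence at most $p-1-\ell$ edges leave both sets, and at least $\ell+1$ of the edges leaving $\mathscr B$ satisfy $\mathscr H_\epsilon\cap\mathscr S=\{i\}$. Those edges are unassigned and are released by $i$. The other $u_i-1-\ell$ edges assigned to $i$ are released as well, which gives at least $u_i$ released edges. ■

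An index is said to be of *type 1* if the first alternative in Lemma 2 holds, and of *type 2* otherwise. To *eliminate* an index $i$ of type $k$ is to restrict the ledger to $\mathscr S\setminus\{i\}$ and to assign all edges of color $k$ released by $i$, as in Remark 2. No remaining credit decreases. The remaining $u_j$ gain a total of at least $u_i$ if $k=1$, and the remaining $v_j$ gain a total of at least $v_i$ if $k=2$.

### 3.3 A Polynomial Bound

The idea is to eliminate indices until each survivor has doubled one of its credits. A suitable potential shows that each doubling costs only a constant factor, while (2) allows at most $\log_2(pq)$ doublings. Put
$$\gamma=\log_2(4\sqrt e)=2.7213\ldots$$

**Theorem 1** *For all $a,b\in\mathbb W$, $h(a,b)\leqslant 2e\,(pq)^\gamma$.*

**Proof.** By Lemma 1, it suffices to bound the size of a $(p,q)$-family. Define
$$\varphi(z)=\begin{cases}e^z,&0\leqslant z\leqslant1,\\ ez,&z\geqslant1.\end{cases}$$
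This function is increasing and convex, with $\varphi'(z)=\min\{e^z,e\}$. It satisfies
$$\varphi(z)=\varphi'(z)\max\{1,z\},\qquad \varphi(z)\geqslant\sqrt e\,\big(z+\tfrac12\big), \tag{3}$$
where the inequality comes from the tangent at $z=1/2$. For a $(\lambda,\mu)$-ledger, set
$$x_j=u_j/\lambda,\qquad y_j=v_j/\mu,\qquad z_j=x_j+y_j-2,\qquad \Phi=\sum_{j\in\mathscr S}\varphi(z_j).$$
Let $M(\lambda,\mu)$ be the largest value of $\Phi$ over all $(\lambda,\mu)$-ledgers, or $0$ if there is none. It will be shown that, for $\lambda,\mu\in\{1,2,4,\dots\}$,
$$M(\lambda,\mu)\leqslant 2e\Big(\frac{pq}{\lambda\mu}\Big)^{\gamma}. \tag{4}$$
The initial ledger gives $M(1,1)\geqslant|\mathscr J|$, so (4) implies the theorem.

If $\lambda>p$ or $\mu>q$, then $M(\lambda,\mu)=0$ by (2). Otherwise, assume by downward induction that (4) holds for $(2\lambda,\mu)$ and $(\lambda,2\mu)$. Call an index *small* if $x_j<2$ and $y_j<2$, and apply Routine 1 to a ledger attaining $M(\lambda,\mu)$.

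**Routine 1**

1: **while** $|\mathscr S|\geqslant2$ and some index is small **do**
2: &emsp;choose a small index $i$ with the least $z_i$
3: &emsp;eliminate $i$
4: **end while**

No step of the routine decreases $\Phi$. To see this, note that in step 3 the remaining $z_j$ do not decrease, and their total gain is at least
$$\min\{x_i,y_i\}\geqslant\max\{1,z_i\}.$$
The last inequality holds because $1\leqslant x_i,y_i<2$. Before the step, every other index $j$ satisfies $\varphi'(z_j)\geqslant\varphi'(z_i)$. For small $j$ this follows from the choice of $i$, and for the other indices it follows from $z_j\geqslant1$. By convexity and (3), the remaining terms of $\Phi$ gain at least $\varphi'(z_i)\max\{1,z_i\}=\varphi(z_i)$, which is the term removed.

If the routine ends with a single small index, then $\Phi<\varphi(2)=2e$, and (4) holds. Otherwise it ends with no small index. In that case, split $\mathscr S$ into $\mathscr S_1=\{j:x_j\geqslant2\}$ and $\mathscr S_2=\mathscr S\setminus\mathscr S_1$.

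If $\mathscr S_1$ is nonempty, the restriction to it is a $(2\lambda,\mu)$-ledger, for which $z_j$ is replaced by $z_j'=x_j/2+y_j-2$. Here $1\leqslant z_j=2z_j'+2-y_j\leqslant2z_j'+1$, so (3) gives
$$\varphi(z_j)=ez_j\leqslant 2e\big(z_j'+\tfrac12\big)\leqslant2\sqrt e\,\varphi(z_j').$$
Every $j\in\mathscr S_2$ has $y_j\geqslant2$, and the same argument applies to $\mathscr S_2$ with $(\lambda,2\mu)$. Therefore
$$M(\lambda,\mu)\leqslant2\sqrt e\,\big(M(2\lambda,\mu)+M(\lambda,2\mu)\big).$$
Since $2^\gamma=4\sqrt e$, inequality (4) follows. ■

### 3.4 Unbalanced Failure Budgets

A network may have to tolerate many link failures but only a few agent failures, or conversely. In this situation it is better to eliminate indices of only one type, since one sum of credits is then preserved without loss.

**Theorem 2** *Let $P=\max\{p,q\}$ and $Q=\min\{p,q\}$. For every $\delta\in(0,1]$,*
$$h(a,b)\leqslant P^{1+\delta}\,Q^{\,11+9\ln(1/\delta)}.$$

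**Proof.** Put $\beta=11+9\ln(1/\delta)$ and fix a $(p,q)$-family. It will be shown that, for all real $\lambda,\mu\geqslant1$, every $(\lambda,\mu)$-ledger satisfies
$$\sum_{j\in\mathscr S}u_j\leqslant B(\lambda,\mu):=p\,(p/\lambda)^\delta(q/\mu)^\beta. \tag{5}$$
The initial ledger then gives $|\mathscr J|\leqslant p^{1+\delta}q^\beta$. Since the two colors can be interchanged, the theorem follows from Lemma 1.

The proof of (5) is by induction on $n=|\mathscr S|$. The case $n=1$ follows from (2), so let $n\geqslant2$. If some index is of type 1, eliminate it. The left side of (5) does not decrease, and the induction hypothesis applies. It may thus be assumed that every index releases at least $\mu$ edges of color 2. As $B$ is decreasing in $\lambda$, it may also be assumed that $\lambda=\min_j u_j$. Write $B=B(\lambda,\mu)$.

The first step is to bound $n$. For each edge $\epsilon$ of color 2 released by an index $i$, fix a recipient in $\mathscr T_\epsilon\cap(\mathscr S\setminus\{i\})$. There are at least $n\mu$ such edges. If $\mathscr S'$ is a uniformly random subset of $\mathscr S$, then each of them has probability $1/4$ of having its releasing index outside $\mathscr S'$ and its recipient inside. Fix a set $\mathscr S'$ for which this happens for at least $n\mu/4$ edges. This set is nonempty and proper.

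Restrict the ledger to $\mathscr S'$ and assign those edges to their recipients, as in Remark 2. Let $g_j$ be the number of edges newly assigned to $j$, and let $N(\theta)$ be the number of $j\in\mathscr S'$ with $g_j\geqslant\theta\mu$. If $N(\theta)>0$, the restriction to these indices is a $(\lambda,(1+\theta)\mu)$-ledger with fewer than $n$ indices. By induction, $\lambda N(\theta)\leqslant B(1+\theta)^{-\beta}$ for every $\theta>0$. Hence
$$\frac n4\leqslant\sum_{j\in\mathscr S'}\frac{g_j}{\mu}=\int_0^\infty N(\theta)\,d\theta\leqslant\frac n8+\frac B\lambda\cdot\frac{(9/8)^{1-\beta}}{\beta-1},$$
where $N(\theta)\leqslant n$ is used for $\theta\leqslant1/8$. Since $(9/8)^{10}>3.2$ and $(9/8)^9>e$, one has $(\beta-1)(9/8)^{\beta-1}\geqslant32/\delta$. It follows that $\lambda n\leqslant\delta B/4$.

The indices with $u_j<2\lambda$ therefore contribute at most $\delta B/2$ to the sum in (5). The other indices form a proper subset of $\mathscr S$, and by induction they contribute at most $B(2\lambda,\mu)=2^{-\delta}B$. Finally, $2^{-\delta}+\delta/2\leqslant1$ on $[0,1]$ by convexity, which proves (5). ■

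**Remark 3** *For $P\geqslant3$, the choice $\delta=1/\ln P$ gives*
$$h(a,b)\leqslant e\,P\,Q^{11}(\ln P)^{9\ln Q}.$$
*Thus Proposition 1 is tight up to a polylogarithmic factor when $Q$ is fixed. Letting $\delta$ tend to zero slowly also shows that $h(a,b)=(pq)^{1+o(1)}$ whenever $\ln Q/\ln P\to0$.*

For the two smallest values of $Q$, no factor is lost. The case $Q=1$ of the next theorem corresponds to the classical result [4], while $Q=2$ is the first case with simultaneous failures.

**Theorem 3** *If $\min\{a,b\}\leqslant1$, then $h(a,b)=(a+1)(b+1)$.*

**Proof.** By Proposition 1, Lemma 1 and the symmetry between the colors, it suffices to show that a $(p,q)$-family with $q\leqslant2$ has at most $pq$ members.

Starting from the initial ledger, eliminate indices of type 1 for as long as possible. No edge of color 2 is ever assigned, and $\sum_ju_j\geqslant|\mathscr J|$ throughout. If one index remains, then $|\mathscr J|\leqslant p$ by (2). This always happens when $q=1$, because every released edge leaves some light set.

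In the remaining case, $q=2$ and every $i\in\mathscr S$ releases an edge $\epsilon_i$ of color 2. This edge is unassigned, so $\mathscr H_{\epsilon_i}\cap\mathscr S=\{i\}$. Choose $\pi(i)\in\mathscr T_{\epsilon_i}\cap(\mathscr S\setminus\{i\})$, so that $\epsilon_i$ leaves $\mathscr A_{\pi(i)}$. The edges $\epsilon_i$ are distinct, and at most one edge of color 2 leaves each $\mathscr A_j$. Consequently, $\pi$ is a permutation of $\mathscr S$ without fixed points, and $\epsilon_i$ is the only edge of color 2 leaving $\mathscr A_{\pi(i)}$.

Split $\mathscr S$ into two parts, neither of which contains a whole cycle of $\pi$. Consider any ledger on a subset $\mathscr S'$ of one part, with $|\mathscr S'|\geqslant2$ and no assigned edges of color 2. Some $i\in\mathscr S'$ has $\pi(i)\notin\mathscr S'$.

Suppose that this index $i$ releases an edge $\epsilon$ of color 2 in that ledger. Then $\epsilon$ leaves $\mathscr A_j$ for some $j\in\mathscr S'$, so $\epsilon=\epsilon_k$ with $\pi(k)=j$. Also $i\in\mathscr H_\epsilon$, which forces $k=i$. This contradicts $\pi(i)\notin\mathscr S'$, so $i$ is of type 1.

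The restriction of the ledger to either part can therefore be reduced to one index by eliminations of type 1. By (2), the credits $u_j$ sum to at most $p$ on each part, and hence $|\mathscr J|\leqslant2p$. ■

## 4 Sparse Jointly Controllable Digraphs

### 4.1 Removal of Redundant Links

The bounds of Section 3 hold in every digraph, so they continue to hold as links are deleted. This gives a counterpart of Lovász's theorem for two failure budgets.

**Theorem 4** *Let $\mathscr G$ be an information flow digraph and let $\mathscr P\subset\mathbb W^2$ be finite. There is a spanning subgraph $\mathscr G'$ with all in-degrees at most $\sum_{(a,b)\in\mathscr P}h(a,b)$ such that, for every $(a,b)\in\mathscr P$, the same followers are $(a,b)$-reachable in $\mathscr G'$ and in $\mathscr G$.*

**Proof.** As long as the current digraph has a link that is not $(a,b)$-essential for any $(a,b)\in\mathscr P$, delete one such link. This does not change the set of $(a,b)$-reachable followers for any $(a,b)\in\mathscr P$. In the final digraph every link is essential for some pair in $\mathscr P$, and the bound follows from Definition 3. ■

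A joint $(r,s)$-controllable digraph is called *minimal* if the deletion of any one link destroys this property. Every joint $(r,s)$-controllable digraph has a minimal spanning subgraph of this kind.

**Corollary 1** *Let $r,s\geqslant1$. In a minimal joint $(r,s)$-controllable digraph, every in-degree is at most*
$$h(r-1,s)+h(r,s-1)<11\,[(r+1)(s+1)]^{\gamma}.$$
*In particular, such a digraph has at most $11\,[(r+1)(s+1)]^\gamma\,|\mathscr V\setminus\mathscr R|$ links.*

**Proof.** By Remark 1, every link is $(r-1,s)$-essential or $(r,s-1)$-essential. The claim follows from Theorem 1 and the inequality $4e<11$. ■

**Corollary 2** *For every $k\geqslant1$, every information flow digraph has a spanning subgraph with in-degrees $O(k^{7.45})$ that is joint $(r,s)$-controllable for exactly the same pairs with $r+s\leqslant k$.*

**Proof.** Apply Theorem 4 to the $O(k^2)$ pairs with $a+b<k$, and use Remark 1. By Theorem 1, each pair contributes $O(k^{2\gamma})$ to the bound, and $2\gamma+2<7.45$. ■

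### 4.2 Digraphs Requiring a Quadratic In-Degree

The digraph of Proposition 1 contains followers that a single failure can cut off. One might expect in-degrees of order $r+s$ to suffice when all followers are protected. The next construction shows that they do not.

**Proposition 2** *For all $r\geqslant2$ and $s\geqslant1$, there is a joint $(r,s)$-controllable digraph with a follower $t$ whose in-degree is at least $\lfloor r/2\rfloor(s+1)$ in every joint $(r,s)$-controllable spanning subgraph.*

**Proof.** Put $m=\lfloor r/2\rfloor$ and $c=\lceil r/2\rceil$. Take $r+1$ leaders. The followers consist of relays $\omega_0,\dots,\omega_s$, sets $\mathscr U_0,\dots,\mathscr U_s$ of size $m$, and a set $\mathscr K$ of size $(r+1)(s+1)$, all disjoint. Choose $t\in\mathscr K$ and disjoint sets $\mathscr K_0,\dots,\mathscr K_s\subseteq\mathscr K\setminus\{t\}$ of size $c$. Links are placed

- from every leader to every relay;
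- from $\omega_i$ to every member of $\mathscr U_i\cup\mathscr K_i$;
- from every member of each $\mathscr U_i$ to $t$;
- from every member of $\mathscr K$ to every other follower that is not a relay.

Let $\mathscr F$ be an $(r,s)$-failure with fewer than $r+s$ elements, and let $\sigma\geqslant1$ relays survive. These relays are reachable, and $\mathscr F$ has at most $r+\sigma-2$ elements other than relays.

If $t$ survives, consider the $\sigma r$ paths from the surviving relays to $\mathscr K$ that consist of a link into some $\mathscr K_i$ or of two links through some $\mathscr U_i$ to $t$. Each element of $\mathscr F$ destroys at most one of them, and $\sigma r>r+\sigma-2$.

If $t$ fails, then $\sigma\geqslant2$. At most $r+\sigma-3$ of the $\sigma c$ links from the surviving relays to $\mathscr K$ either fail or lose their head, whereas $\sigma c\geqslant2c+\sigma-2\geqslant r+\sigma-2$.

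In both cases some surviving member of $\mathscr K$ is reachable. From it, there are at least $|\mathscr K|-1\geqslant r+s$ paths of length at most two to any other follower that is not a relay, and no two of these paths share a link or a middle vertex. All surviving followers are therefore reachable, and the digraph is joint $(r,s)$-controllable.

Now delete a link $(\tau,t)$ with $\tau\in\mathscr U_i$. Let the $s$ relays other than $\omega_i$ fail, together with the $c$ links from $\omega_i$ to $\mathscr K_i$ and the $m-1$ other links from $\mathscr U_i$ to $t$. This is an $(r-1,s)$-failure, after which the only reachable followers are $\omega_i$ and the members of $\mathscr U_i$. Hence every joint $(r,s)$-controllable spanning subgraph contains all $m(s+1)$ links from the sets $\mathscr U_i$ to $t$. ■

**Example 1** For $r=s=10$, every failure to be tolerated has at most $19$ elements. Against $19$ failures of a single type, $20$ incoming links per agent always suffice. In the digraph of Proposition 2, however, the agent $t$ must keep at least $55$.

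## 5 Conclusions

The number of incoming links that can be essential against $a$ link failures and $b$ agent failures was shown to be polynomial in $a$ and $b$, in place of the exponential bound provided by fault-tolerant reachability subgraphs. It is at least $(a+1)(b+1)$, with equality when one budget is at most one. It follows that deleting redundant links from a joint $(r,s)$-controllable digraph, in any order, always ends with in-degrees polynomial in $r$ and $s$, although an in-degree of order $rs$ may remain.

Three questions are left open. The first is whether $h(a,b)=(a+1)(b+1)$ for all $a$ and $b$, as Theorems 2 and 3 suggest. The second is whether the *average* in-degree of a minimal joint $(r,s)$-controllable digraph is $O(r+s)$, which Proposition 2 does not exclude. The third is algorithmic. The deletion procedure of Theorem 4 requires tests for mixed cuts, and it is not shown here that a subgraph with polynomial in-degrees can be found in polynomial time.
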